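\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\im}{\operatorname{Im}}

\title{How Accurate Must a Predictor Be?\\ Optimal Learning-Based Estimation of Symmetric Properties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of support size, entropy and other symmetric properties of a distribution on $n$ elements from $N\le n$ samples, aided by a predictor of the element probabilities. Without a predictor, constant accuracy takes $\Theta(n/\log n)$ samples. Eden et al.\ (ICLR'21) showed that $n^{1-\Omega(1)}$ samples suffice for support size if every prediction is promised to be within a constant factor of the truth.

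We determine the optimal error when the $j$th moment of the predictor's multiplicative error is at most $b_1\cdots b_j$, for every sequence $2\le b_1\le b_2\le\dots\le\infty$. The answer depends on one number $\Gamma$, an explicit truncation of Carleman's series $\sum_j b_j^{-1/2}$. The optimal errors are
\[
n\,e^{-\Theta(\Gamma)}\ \text{ for support size},\qquad \Theta(\Gamma^{-2})\ \text{ for entropy},\qquad \Theta(\Gamma^{-1})\ \text{ for the whole sorted distribution},
\]
the first under the convention of Eden et al.\ that predictions do not exceed the truth. This yields a dichotomy. If the series diverges, every constant accuracy is attainable with $n^{1-\Omega(1)}$ samples. If it converges, as it does for log-normal errors, small constant error still requires $\Theta(n/\log n)$ samples. One algorithm, with running time $\tilde O(N)$, attains all these rates. It is not told how accurate the predictor is, and its confidence intervals remain valid however wrong the predictions are.
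\end{abstract}

\section{Introduction}

A sample from a large population misses most of the rare elements. Drawing conclusions about those elements is an old problem, which arises in counting species \citep{fisher,good}, measuring vocabularies \citep{efron} and counting distinct values in a database \citep{rrss}. The quantities of interest are usually \emph{symmetric}, meaning that they depend only on the sorted list of probabilities. Support size, entropy and distance to uniformity are the standard examples. On a domain of size $n$, each of them requires $\Theta(n/\log n)$ samples for constant accuracy \citep{vv,vvlinear,jvhw,wy16,wy19}. This is only slightly fewer than it takes to learn the distribution.

\citet{eden} proposed to get past this barrier with a learned predictor, which reports a guess $\Pi(i)$ for the probability $p_i$ of each sampled element. They assumed that $\Pi(i)\le p_i\le b\,\Pi(i)$ for a known constant $b$. Under this promise they estimated the support size to within $\eps n$ from $\log(1/\eps)\, n^{1-\Theta(1/\log(1/\eps))}$ samples, and they proved a nearly matching lower bound.

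They also observed that their own neural predictors violate the promise, and they had to choose $b$ by a heuristic. They examined one alternative promise, a bound on the total variation distance between $\Pi$ and the distribution. It makes the problem trivial when the bound is well below $\eps$ and gives no help when it is well above $\eps$. Three questions remain. How accurate does a predictor have to be in order to break the $n/\log n$ barrier? Does it help for properties other than support size? Can we benefit from it without trusting it?

\paragraph{Our results}
We answer all three. Let $W=p_i/\Pi(i)$ be the multiplicative error of the predictor on a random sample $i$. We describe its accuracy by a nondecreasing sequence $b=(b_1,b_2,\dots)$ such that
\[
\E[W^j]\le b_1b_2\cdots b_j\qquad\text{for all }j\ge1.
\]
Every predictor satisfies such a bound for some $b$. A constant sequence gives the pointwise bound of \citet{eden}, and $b_j=\infty$ gives no information. Between these extremes lie exponential tails, log-normal tails and bounds on R\'enyi divergences.

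For every $b$ with $b_1\ge 2$, we find the minimax error in terms of one explicit number $\Gamma=\Gamma(b,n,N)$, defined in~\eqref{eq:gamma}. The rates hold once $\Gamma$ exceeds an absolute constant. They are:
\begin{center}
\begin{tabular}{lcc}
\toprule
& With a predictor (this paper) & Without a predictor (known)\\
\midrule
Support size (when $\Pi(i)\le p_i$) & $n\,e^{-\Theta(\Gamma)}$ & $n\,e^{-\Theta(\sqrt{N\log n/n})}$\\
Entropy & $\Theta(\Gamma^{-2})$ & $\Theta(n/(N\log n))$\\
Distance to uniformity & $\Theta(\Gamma^{-1})$ & $\Theta(\sqrt{n/(N\log n)})$\\
Sorted distribution, in $\ell_1$ & $\Theta(\Gamma^{-1})$ & $\Theta(\sqrt{n/(N\log n)})$\\
\bottomrule
\end{tabular}
\end{center}
The right column is the case $b_j=\infty$, where $\Gamma\asymp\sqrt{N\log n/n}$. The theorem of \citet{eden} corresponds to the first row with $b_j=O(1)$. The last row gives an estimator for every symmetric property that is Lipschitz in total variation.

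For a fixed sequence $b$ and about $n^{1-1/k}$ samples, $\Gamma$ equals $\sum_{j\le k}b_j^{-1/2}$. Hence a guarantee on the predictor gives polynomial savings at every constant accuracy if and only if
\[
\sum_{j\ge1}b_j^{-1/2}=\infty .
\]
This is Carleman's condition for the Stieltjes moment problem. Errors with tails as heavy as $e^{-\sqrt t}$ satisfy it. Log-normal errors do not, and neither does a bound on the KL divergence or on any one R\'enyi divergence of finite order. When the condition fails, the sample complexity for small constant error is, up to a constant factor, the same as with no predictor.

Finally, trust is unnecessary. Our algorithm does not take $b$ as input, and it returns intervals that contain the true values for every normalized predictor. Only their length depends on the predictor's accuracy. The matching lower bounds hold even for algorithms that know $b$ and may fail whenever the promise does.

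\subsection{Related work}

\paragraph{Estimating symmetric properties}
The rates without a predictor are due to \citet{vv,vvlinear}, \citet{jvhw}, \citet{wy16,wy19}, \citet{jhw} and \citet{hjw}. Fitting a histogram to the observed counts by linear programming goes back at least to \citet{efron}. Our algorithm is a form of the local moment matching of \citet{hjw}, with elements grouped by their predictions as in \citet{eden}. Our lower bound uses the moment-matching framework of \citet{rrss} and \citet{wy16,wy19}.

\paragraph{Learning-based algorithms}
With exact or nearly exact probabilities, $O(1/\eps^2)$ samples suffice for support size \citep{cr,onak}. \citet{bias} obtain bounds of the form $n^{1-1/k}$ for sum estimation when the sampling probabilities are known up to a pointwise factor. The requirement that an algorithm stay correct under bad predictions is standard in online algorithms \citep{lv}. \citet{airs} meet it for identity and closeness testing, with accuracy measured in total variation.

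\paragraph{Distribution property testing}
The complexity of \emph{testing} support size was recently shown to be $\Theta(n/(\eps\log n))$ \citep{wang,bgy}, following \citet{fh}. So the barrier is present for testing too. \citet{hr} get below it by interacting with an untrusted prover who knows the distribution. Our predictor is a fixed function and may be only a rough approximation.

\paragraph{Weighted polynomial approximation}
The analytic ideas in our proofs come from the theory of quasi-analytic functions and Bernstein's approximation problem \citep{carleman,koosis}. Lemma~\ref{lem:approx} is a quantitative statement from that theory. \citet{kw} prove results of the same kind and apply them to smoothed learning. Lemma~\ref{lem:measure} adapts the classical product of sinc functions from the Denjoy--Carleman theorem. We prove both lemmas in the form we need.

\section{Learning-Based Algorithm}

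\subsection{Preliminaries}

\paragraph{Problem setting and notation.}
We receive independent samples from an unknown distribution $\cP=(p_1,\dots,p_n)$. Let $p^\downarrow$ be the vector of probabilities in decreasing order. An \emph{additive property} has the form $\sum_i f(p_i)$ with $f(0)=0$. The support size $S$, the entropy and the distance to uniformity correspond to $f(x)=\mathbf 1[x>0]$, $f(x)=-x\ln x$ and $f(x)=(x-1/n)_+$. For support size, and only there, we make the usual assumption that every nonzero $p_i$ is at least $1/n$.

A \emph{predictor} is a function $\Pi:[n]\to[0,1]$ whose sum over the support of $\cP$ is at most $1$. Every probabilistic model is a predictor, whatever its quality. So is every function with $\Pi(i)\le p_i$ on the support. We evaluate $\Pi$ only on sampled elements, at unit cost. A \emph{profile} is a sequence $2\le b_1\le b_2\le\dots\le\infty$. The predictor is \emph{$b$-accurate} if $W=p_i/\Pi(i)$, with $i\sim\cP$, satisfies $\E[W^j]\le b_1\cdots b_j$ for all $j\ge1$.

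Throughout, $\sqrt n\le N\le n$ and $n$ exceeds a sufficiently large absolute constant. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line and never depend on $b$. Define
\begin{equation}\label{eq:gamma}
X=\frac{n\ln n}{N},\qquad \beta_j=\min\{b_j,X\},\qquad
k^*=\max\Big\{k:\prod_{j=1}^k\frac{8X}{\beta_j}\le n\Big\},\qquad
\Gamma=\sum_{j=1}^{k^*}\beta_j^{-1/2}.
\end{equation}
The cap $X$ appears because the sample itself reveals any probability much larger than $X/n$. The index $k^*$ is roughly the number of moments of $W$ that can be read off the collisions in the sample.

\paragraph{Moment matching.}
In a sample of size $\Poi(N)$ the counts $N_i\sim\Poi(Np_i)$ are independent. The falling factorial $(N_i)_\ell=N_i(N_i-1)\cdots(N_i-\ell+1)$ has mean $(Np_i)^\ell$. So the power sums of the probabilities in any group of elements have unbiased estimates. \citet{hjw} group the elements using one sample, estimate the power sums from a second sample, and look for a histogram that agrees with the estimates.

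\subsection{Our Algorithm}

Algorithm~\ref{alg} uses the first sample to correct gross underestimates by the predictor, and rounds each corrected prediction to a scale $q(i)$. The elements with the same scale form a \emph{bucket}. The second sample gives estimates of the moments of $p_i/q(i)$ in each bucket. The algorithm then reports every value of the property that is consistent with these estimates.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{Domain size $n$, sample size $N$, predictor $\Pi$, function $f$}
\KwOut{An interval for $\sum_i f(p_i)$}
Set $Y=24X$, $L=\lfloor\ln n\rfloor$ and $\cQ=\{2^s/n: s=0,1,\dots,\lfloor\log_2n\rfloor\}$\;
Draw two independent samples of size $\Poi(N)$, with counts $N_i'$ and $N_i$\;
Let $q(i)$ be the largest element of $\cQ$ that is at most $\max\big\{\Pi(i),\ \frac1n,\ \frac{N_i'}{2N}\mathbf 1[N_i'\ge12\ln n]\big\}$\;
For $q\in\cQ$ and $1\le\ell\le L$, compute $\hat m_{q,\ell}=q\sum_{i:\,q(i)=q}(N_i)_\ell/(Nq)^\ell$\;
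Let $\cK$ be the set of families $\rho=(\rho_q)_{q\in\cQ}$ of nonnegative measures on $[0,Y]$, of combined mass at most $3$, such that $\big|\int w^\ell\,d\rho_q-\hat m_{q,\ell}\big|\le(4Y)^\ell N^{-1/4}$ for all $q$ and $1\le \ell\le L$\;
\Return the infimum and supremum of $\sum_q\int\frac{f(qw)}{q}\,d\rho_q(w)$ over $\rho\in\cK$\;
\caption{Learning-Based Moment Matching}\label{alg}
\end{algorithm}

For support size we also require $\rho_q$ to be supported on $[1/(nq),Y]$. To estimate $p^\downarrow$, we take any $\rho\in\cK$ and put
\begin{equation}\label{eq:sorted}
H(x)=\sum_q\frac1q\,\rho_q(\{w:qw>x\}),\qquad \tilde p_i=\sup\{x\ge0:H(x)\ge i-\tfrac12\}\quad(i\in[n]),
\end{equation}
with $\sup\emptyset=0$. The vector $\tilde p$ is returned as a list of values with multiplicities. If $\cK$ is empty, the output is arbitrary. Appendix~\ref{app:upper} explains how to replace the last step by a small linear program.

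\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg} uses $2N$ samples and $\tilde O(N)$ time in expectation. For every distribution $\cP$ and every predictor $\Pi$, the following holds with probability at least $1-n^{-1/5}$. The intervals for the properties in (i)--(iii) contain the true values. Moreover, if $\Pi$ is $b$-accurate for some profile $b$ with $\Gamma\ge C$, then:
\begin{enumerate}
\item[(i)] the interval for the support size has length at most $Cn\cdot\min\{e^{-c\Gamma}+\Pr[W<1],\ \Gamma^{-2}\}$;
\item[(ii)] the interval for the entropy has length at most $C\,\Gamma^{-2}$;
\item[(iii)] for every $1$-Lipschitz $f$, the interval for $\sum_if(p_i)$ has length at most $C\,\Gamma^{-1}$;
\item[(iv)] $\|\tilde p-p^\downarrow\|_1\le C\,\Gamma^{-1}$.
\end{enumerate}
\end{theorem}

The user need not know the right sample size either. One can start at $N=\sqrt n$ and double $N$ until the interval is short enough, since the failure probabilities sum to $o(1)$. If $\Pi$ is a distribution, finer buckets also give an interval of length $O(\Gamma^{-1})$ for $\TV(\cP,\Pi)$, the distance between the model and the data. See the remark at the end of Appendix~\ref{app:upper}.

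The next theorem shows that these rates are optimal for every profile.

\begin{theorem}\label{thm:lower}
Fix any profile $b$ and let $\Pi\equiv1/n$. Consider an algorithm that knows $b$ and $\Pi$, draws $N$ samples, and achieves a given error with probability at least $2/3$ for every $\cP$ for which $\Pi$ is $b$-accurate. That error is at least:
\begin{enumerate}
\item[(i)] $n\,e^{-C(1+\Gamma)}$ for the support size, even if $p_i\ge\Pi(i)=1/n$ on the support;
\item[(ii)] $c\,(1+\Gamma)^{-2}$ for the entropy;
\item[(iii)] $c\,(1+\Gamma)^{-1}$ for the distance to uniformity, and hence for $\TV(\cP,\Pi)$ and for $p^\downarrow$ in $\ell_1$.
\end{enumerate}
\end{theorem}

Dividing $N$ by $3$ decreases $1+\Gamma$ by at most a constant factor (Claim~\ref{cl:gamma}), so the different sample sizes in the two theorems do not affect the rates. Both proofs are in Appendix~\ref{app}.

\paragraph{The polynomial.}
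Earlier analyses use polynomials that are accurate uniformly on an interval. Here the ratio $w=p_i/q(i)$ may lie anywhere in a long interval but is rarely large. We therefore let the approximation error grow like $(1+w)\,\Omega(w)$, where
\[
\Omega(w)=\sum_{j=0}^k\frac{w^j}{48^j\beta_1\cdots\beta_j}.
\]
This weight has three useful features. First, its average is bounded when the predictor is $b$-accurate. Second, it is a polynomial, so the sample certifies that bound for every $\rho\in\cK$. This is why no trust is needed. Third, $\Omega(u^2)=|A(u)|^2$ for a polynomial $A$ with no zeros in the upper half-plane, and $\ln|A|$ grows at rate about $\Gamma$ as one leaves the real line. A contour integral turns this growth into polynomial approximations of functions of $u=\sqrt w$ that have bandwidth $c\Gamma$. The three rates are the errors with which functions of that bandwidth approximate the three kinds of properties.

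\subsection{Assumptions on the Predictor's Accuracy}

Theorem~\ref{thm:upper} applies to every predictor. One may take $b_j=\max\{2,\E[W^j]/\E[W^{j-1}]\}$, with $b_j=\infty$ if $\E[W^j]=\infty$, and this is nondecreasing by Cauchy--Schwarz. When $\Pi$ is a distribution, $\E[W^j]=\exp(jD_{j+1}(\cP\|\Pi))$, so a profile is a list of bounds on R\'enyi divergences.

We can now say which such bounds are useful. Write $\Gamma_k=\sum_{j\le k}b_j^{-1/2}$. Let $g(\eps)=\ln(1/\eps)$ for estimating $S/n$ when $\Pi(i)\le p_i$ on the support. Let $g(\eps)=\eps^{-1/2}$ for entropy, and $g(\eps)=\eps^{-1}$ for the distance to uniformity or the sorted distribution.

\begin{corollary}\label{cor}
Fix a profile $b$ and $\eps\in(0,1/2)$, and let $n\to\infty$. Consider any of these problems, with error $\eps$ and a $b$-accurate predictor.
\begin{enumerate}
\item[(a)] Suppose $\Gamma_\infty=\infty$ and fix $k\ge2$. Then $O(n^{1-1/k}\log n)$ samples suffice if $\Gamma_k\ge Cg(\eps)$, and $n^{1-1/k}$ samples do not suffice if $1+\Gamma_k\le cg(\eps)$.
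\item[(b)] Suppose $\Gamma_\infty<\infty$ and $g(\eps)\ge C(1+\Gamma_\infty)$. Then the sample complexity is $\Theta(g(\eps)^2\,n/\log n)$, as it is without a predictor.
\end{enumerate}
\end{corollary}

The dichotomy also holds for support size when the predictor may overestimate. In that case the upper bound in (a) holds with $g(\eps)=\eps^{-1/2}$, although we do not claim that this rate is tight. Note also that our lower bounds concern the worst case for a given profile, and that the condition $b_1\ge2$ excludes promises of nearly exact predictions.

\section{Examples}

Table~\ref{tab} evaluates Corollary~\ref{cor} for several profiles. Our results are theoretical, and we have not optimized the constants.

\begin{table}[h]
\centering
\caption{The least $k$ for which $\tilde O(n^{1-1/k})$ samples give a small constant error $\eps$. ``None'' means that $\Theta(n/\log n)$ samples are needed.}\label{tab}
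\smallskip
\begin{tabular}{llccc}
\toprule
Profile $b_j$ & Error $W$ & Support size & Entropy & Sorted distribution\\
\midrule
$b$ & at most $b$ & $\Theta(\sqrt b\log\frac1\eps)$ & $\Theta(\sqrt{b/\eps})$ & $\Theta(\sqrt b/\eps)$\\
$2j$ & tail $e^{-\Theta(t)}$ & $\Theta(\log^2\frac1\eps)$ & $\Theta(1/\eps)$ & $\Theta(1/\eps^2)$\\
$2j^2$ & tail $e^{-\Theta(\sqrt t)}$ & $\eps^{-\Theta(1)}$ & $e^{\Theta(1/\sqrt\eps)}$ & $e^{\Theta(1/\eps)}$\\
$2j^{1/a}$, $a<\frac12$ & tail $e^{-\Theta(t^a)}$ & none & none & none\\
$2^j$ & log-normal tail & none & none & none\\
$2,\infty,\infty,\dots$ & $\chi^2(\cP\|\Pi)\le1$ & none & none & none\\
\bottomrule
\end{tabular}
\end{table}

A profile with a convergent series can still be useful at moderate accuracy. If $\Gamma_\infty$ is finite but large, then $n^{1-\Omega(1)}$ samples bring the three errors down to $ne^{-\Theta(\Gamma_\infty)}$, $\Theta(\Gamma_\infty^{-2})$ and $\Theta(\Gamma_\infty^{-1})$. Going substantially below these levels costs $\Omega(n/\log n)$ samples.

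\appendix
\section{Omitted Proofs}\label{app}

Write $M_j=\beta_1\cdots\beta_j$, with $M_0=1$. Since $X\ge\ln n\ge2$, we have $M_j\ge2^j$. For $a>0$, define $k(a)$ and $\Gamma(a)$ like $k^*$ and $\Gamma$ in~\eqref{eq:gamma}, but with the product bounded by $n^a$ instead of $n$. Both proofs use the following facts.

\begin{claim}\label{cl:gamma}
We have $\Gamma\le\ln n/\ln(8X)\le\ln n/\ln\ln n$. If $0<a\le a'$, then $\Gamma(a')\le\frac{a'}{a}(\Gamma(a)+1)$. Replacing $N$ by $N/3$ gives a value of $\Gamma$ that is at least $(\Gamma/2-1)/\sqrt3$.
\end{claim}

\begin{proof}
Give index $j$ the gain $\beta_j^{-1/2}\le1$ and the cost $\ln(8X/\beta_j)>2$. The function $\sqrt\beta\ln(8X/\beta)$ increases on $(0,X]$. So the ratio of gain to cost is nonincreasing in $j$ and is at most $1/\ln(8X)$. This gives the first statement.

The second is trivial if $k(a')=k(a)$. Otherwise, the first $k(a)+1$ indices have total gain at most $\Gamma(a)+1$ and total cost more than $a\ln n$. The ratio of total gain to total cost is no larger for the first $k(a')$ indices, whose total cost is at most $a'\ln n$.

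Finally, tripling $X$ at most doubles each cost and divides each gain by at most $\sqrt3$. The new value is therefore at least $\Gamma(1/2)/\sqrt3\ge(\Gamma/2-1)/\sqrt3$.
\end{proof}

\subsection{Analysis of the Upper Bound}\label{app:upper}

Put $w_i=p_i/q(i)$. The true distribution corresponds to the family
\[
\rho_q^*=q\sum_{i:\ p_i>0,\ q(i)=q}\delta_{w_i},
\]
at which the objective of Algorithm~\ref{alg} equals $\sum_if(p_i)$. We first show that $\rho^*$ is feasible for every predictor.

\begin{lemma}\label{lem:valid}
With probability at least $1-n^{-1/5}$, all of the following hold.
\begin{enumerate}
\item[(a)] The combined mass of $\rho^*$ is at most $3$, and $w_i\le\min\{Y,2p_i/\Pi(i)\}$ on the support. If $p_i\ge\max\{\Pi(i),1/n\}$, then $w_i\ge1$.
\item[(b)] $|\int w^\ell d\rho^*_q-\hat m_{q,\ell}|\le\frac12(4Y)^\ell N^{-1/4}$ for all $q$ and $1\le\ell\le L$.
\end{enumerate}
In particular $\rho^*\in\cK$.
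\end{lemma}

\begin{proof}
Let $y_i=Np_i$. By the Poisson Chernoff bounds and a union bound, with probability at least $1-2/n$ every $i$ satisfies
\[
N_i'<\max\{2y_i,12\ln n\},\qquad\text{and}\qquad N_i'>y_i/2\ \text{ if }y_i\ge24\ln n.
\]
The first inequality shows that the third term in the definition of $q(i)$ is at most $p_i$. So $q(i)\le\max\{\Pi(i),1/n,p_i\}$, which gives the mass bound and the last part of (a). Rounding loses at most a factor $2$, so $q(i)\ge\Pi(i)/2$. If $y_i\ge24\ln n$, then $q(i)\ge N_i'/(4N)\ge p_i/8$. Otherwise $w_i\le np_i\le24X$. This proves (a).

Condition on such a first sample. Then $\hat m_{q,\ell}$ is an unbiased estimate of $\int w^\ell d\rho_q^*$. For $T\sim\Poi(y)$,
\[
\Var[(T)_\ell]=\sum_{s=1}^\ell\binom\ell s^2s!\,y^{2\ell-s}\le y^\ell\big((y+\ell)^\ell-y^\ell\big)\le\ell^2y\,(y+\ell)^{2\ell-2}.
\]
In bucket $q$ we have $y_i\le NqY$ and $\ell\le\ln n\le NqY$. Since $\sum_iy_i=N$, it follows that $\Var[\hat m_{q,\ell}]\le\ell^2(2Y)^{2\ell-2}/N\le(4Y)^{2\ell}/N$. By Chebyshev's inequality each condition in (b) fails with probability at most $4N^{-1/2}\le4n^{-1/4}$. There are only polylogarithmically many conditions.
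\end{proof}

The next lemma is the analytic core of the proof. Call an entire function $G$ \emph{$\tau$-admissible} if it is even, is real on $\R$, vanishes at $0$, and satisfies
\[
|G(z)|\le(1+|z|)^{5/2}e^{\tau|\im z|}\qquad\text{for all }z\in\mathbb C.
\]

\begin{lemma}\label{lem:approx}
Let $1\le\gamma_1\le\dots\le\gamma_k<\infty$, and put
\[
\Omega(w)=\sum_{j=0}^k\frac{w^j}{\gamma_1\cdots\gamma_j},\qquad V(w)=(1+w)\,\Omega(w),\qquad\tau=\frac1{10}\sum_{j=2}^k\gamma_j^{-1/2}.
\]
Suppose $\tau\ge1$. For every $\tau$-admissible $G$ there is a real polynomial $P$ of degree at most $k$, with $P(0)=0$, such that $|G(\sqrt w)-P(w)|\le Ce^{-\tau}V(w)$ for all $w\in[0,Y]$.
\end{lemma}

\begin{proof}
The polynomial $\Omega(u^2)$ is positive on $\R$. So it equals $|A(u)|^2$ there, for a polynomial $A$ of degree $k$ whose zeros lie in the open lower half-plane. Keeping only the largest term of $\Omega$ gives $\ln\Omega(w)\ge\sum_{j=1}^k\ln_+(w/\gamma_j)$, where $\ln_+=\max\{\ln,0\}$.

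Let $y=\sqrt{\gamma_1}$ and $z=x+iy$, and let $Z$ be a standard Cauchy variable. The Poisson formula for the half-plane says that $\E\ln|x+yZ-\zeta|=\ln|z-\zeta|$ whenever $\im\zeta\le0$. Applying it to each zero of $A$,
\[
\ln|A(z)|^2=\E\ln\Omega\big((x+yZ)^2\big)\ge\sum_{j=1}^k\E\ln_+\frac{(x+yZ)^2}{\gamma_j}.
\]
By the same formula with $\zeta=0$, the term $j=1$ is at least $\ln(|z|^2/y^2)$. The law of $Z$ is symmetric and unimodal, so each other term is at least
\[
2\Pr\big[|x+yZ|\ge e\sqrt{\gamma_j}\big]\ge2\Pr\big[|yZ|\ge e\sqrt{\gamma_j}\big]=\frac4\pi\arctan\frac{y}{e\sqrt{\gamma_j}}\ge\frac{y}{e\sqrt{\gamma_j}}.
\]
These lower bounds sum to $10\tau y/e\ge3\tau y$. Let $E_+(z)=(z+i)^2A(z)^2$ and $E_-(z)=\overline{E_+(\bar z)}$. Then
\begin{equation}\label{eq:E}
|E_\pm(u)|=V(u^2)\quad(u\in\R),\qquad|E_\pm(z)|\ge|z|^4y^{-2}e^{3\tau y}\quad(\im z=\pm y).
\end{equation}

Consider the positively oriented rectangle with corners $\pm U\pm iy$, where $U\ge\sqrt Y+y$. Let $E$ denote $E_+$ on its upper half and $E_-$ on its lower half, so that $E(z)\ne0$ on the contour. Then
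\[
P_0(u)=\frac1{2\pi i}\oint G(z)\,\frac{E(z)-E(u)}{(z-u)E(z)}\,dz
\]
is a polynomial in $u$ of degree at most $2k+1$. For real $u$ with $u^2\le Y$, Cauchy's formula and~\eqref{eq:E} give
\[
|G(u)-P_0(u)|=\Big|\frac1{2\pi i}\oint\frac{G(z)E(u)}{(z-u)E(z)}\,dz\Big|\le\frac{V(u^2)}{2\pi y}\oint\frac{|G(z)|}{|E(z)|}\,|dz|.
\]
The vertical sides contribute $o(1)$ to the last integral as $U\to\infty$, because $\deg E_\pm\ge4$. By~\eqref{eq:E}, the horizontal sides contribute at most
\[
Cy^2e^{-2\tau y}\int_\R(x^2+y^2)^{-3/4}\,dx\le Cy^{3/2}e^{-2\tau y}\le Cye^{-\tau},
\]
where we used $y,\tau\ge1$. So $|G(u)-P_0(u)|\le Ce^{-\tau}V(u^2)$ once $U$ is large enough.

Taking the even part of $P_0$ and the real parts of its coefficients preserves this bound and gives a polynomial of degree at most $k$ in $w=u^2$. Removing its constant term at most doubles the bound, since $G(0)=0$ and $V(w)\ge V(0)=1$.
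\end{proof}

From now on, assume the event of Lemma~\ref{lem:valid}. Assume also that $\Pi$ is $b$-accurate and that $\Gamma$ exceeds a large constant. By Claim~\ref{cl:gamma} we then have $8X\le n^{0.001}$, and so $N\ge n^{0.999}$. We apply Lemma~\ref{lem:approx} with $k=k(1/100)$ and $\gamma_j=48\beta_j$. Claim~\ref{cl:gamma} gives $(\Gamma/100-2)/70\le\tau\le\Gamma$. Therefore
\[
\tau\ge\max\{1,c\Gamma\}\qquad\text{and}\qquad n^{-1/10}\le e^{-\tau}.
\]

\begin{lemma}\label{lem:cert}
Every $\rho\in\cK$ satisfies $\sum_q\int V\,d\rho_q\le8$. Moreover, for any $\tau$-admissible functions $G_q$,
\[
\sum_q\Big|\int G_q(\sqrt w)\,d(\rho_q-\rho_q^*)\Big|\le Ce^{-\tau}.
\]
\end{lemma}

\begin{proof}
We start with $\rho^*$. Given $j$, let $j_0$ be the number of indices $\ell\le j$ with $b_\ell\le X$. By Lemma~\ref{lem:valid}(a),
\[
\sum_ip_iw_i^j\le(24X)^{j-j_0}\,2^{j_0}\,\E[W^{j_0}]\le24^jM_j.
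\]
Comparing coefficients shows that $V(w)-1\le2w\,\Omega(w)$ for $w\ge0$. Hence
\begin{equation}\label{eq:true}
\sum_q\int(V-1)\,d\rho_q^*\le2\sum_ip_i\,\Omega(w_i)\le2\sum_{j\ge0}2^{-j}=4.
\end{equation}

Next let $P_q$ be polynomials of degree at most $k+1\le L$, with $P_q(0)=0$ and $|P_q|\le n^{0.02}$ on $[0,Y]$. By the Bernstein--Walsh inequality, a polynomial of degree $d$ that is bounded by $1$ on $[0,1]$ is bounded by $(3+2\sqrt2)^d\le6^d$ on the unit disc. So the coefficient of $w^\ell$ in $P_q$ is at most $n^{0.02}6^{k+1}Y^{-\ell}$ in absolute value. The $\ell$th moments of $\rho_q$ and $\rho_q^*$ differ by at most $2(4Y)^\ell N^{-1/4}$. Since $8^k\le n^{0.01}$,
\begin{equation}\label{eq:pin}
\sum_q\Big|\int P_q\,d(\rho_q-\rho_q^*)\Big|\le C\,|\cQ|\,n^{0.02}\,24^{k+1}N^{-1/4}\le n^{-1/10}.
\end{equation}

The choice of $k$ gives $\Omega(Y)\le2\prod_{j\le k}(X/\beta_j)\le2n^{0.01}$, so $V(Y)\le Cn^{0.011}$. Thus~\eqref{eq:pin} applies to $P_q=V-1$. Together with~\eqref{eq:true} and the mass constraint, it gives $\sum_q\int V\,d\rho_q\le8$.

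Finally, let $P_q$ be the polynomial that Lemma~\ref{lem:approx} provides for $G_q$. On $[0,Y]$ it is bounded by $(1+\sqrt Y)^{5/2}+CV(Y)\le n^{0.02}$, so~\eqref{eq:pin} applies again. Replacing $G_q(\sqrt w)$ by $P_q(w)$ costs at most $Ce^{-\tau}\sum_q\int V\,d(\rho_q+\rho_q^*)\le16Ce^{-\tau}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The intervals contain the true values because $\rho^*\in\cK$. For support size, note that $p_i\ge1/n$ means $w_i\ge1/(nq(i))$. This part uses no accuracy assumption. To bound the lengths, we fix $\rho\in\cK$ and compare its objective with that of $\rho^*$.

\emph{Support size.} Let $Q$ be an even entire function of exponential type at most $\tau/2$, real on $\R$, with $Q(0)=1$ and $|Q|\le1$ on $\R$. By the Phragm\'en--Lindel\"of principle, $|Q(z)|\le e^{\tau|\im z|/2}$. Put $G_1=1-Q^2$ and $G_2(z)=z^2Q(z)^2$. Then $G_1/2$ and $G_2$ are $\tau$-admissible.

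Let $a_q=1/(nq)\le1$. The objective divided by $n$ is $\sum_q\int a_q\,d\rho_q$, and for $w\ge a_q$,
\[
0\le a_q-a_qG_1(\sqrt w)\le G_2(\sqrt w).
\]
By Lemma~\ref{lem:cert}, applied to $G_1$ and to $G_2$, the objectives of $\rho$ and $\rho^*$ differ by at most $n$ times
\[
Ce^{-\tau}+\sum_q\int G_2(\sqrt w)\,d\rho_q^*=Ce^{-\tau}+\sum_ip_i\,Q(\sqrt{w_i})^2.
\]
First take $Q(z)=\cos(\frac\tau2\sqrt{z^2-1})/\cosh(\frac\tau2)$. Then $Q(\sqrt w)^2\le4e^{-\tau}$ for $w\ge1$, so by Lemma~\ref{lem:valid}(a) the last sum is at most $4e^{-\tau}+\Pr[W<1]$. Next take $Q(z)=\sin(\tau z/2)/(\tau z/2)$. Then $G_2\le4/\tau^2$ on $\R$, so the sum is at most $12/\tau^2$. This proves (i).

\emph{Smoothing.} Fix an even real function $\psi$ whose Fourier transform is smooth, is supported in $[-1,1]$, and equals $1$ near $0$. Convolution with $\psi$ preserves polynomials. By the Paley--Wiener theorem, $\psi$ is entire and $|\psi(z)|\le C(1+|z|)^{-6}e^{|\im z|}$. Put $\psi_\tau(z)=\tau\psi(\tau z)$. If $F:\R\to\R$ is even and $|F(u)|\le C(1+|u|)^{5/2}$, then
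\[
G_F=F*\psi_\tau-(F*\psi_\tau)(0)
\]
is $\tau$-admissible after division by an absolute constant. Suppose also that $|F(u)-G_F(u)|\le\delta V(u^2)$ on $\R$. Then Lemma~\ref{lem:cert} gives
\begin{equation}\label{eq:smooth}
\sum_q\Big|\int F(\sqrt w)\,d(\rho_q-\rho_q^*)\Big|\le16\,\delta+Ce^{-\tau}.
\end{equation}
The same bound holds when $F$ depends on the bucket.

\emph{Entropy.} Here $f(qw)/q=-w\ln w-w\ln q$. By the constraints on the first moments, the second term contributes at most $C|\cQ|\,YN^{-1/4}\ln n\le n^{-1/10}$ to the difference. For the first term let $F(u)=u^2\ln u^2$.

We claim that $F*\psi-F$ is bounded. On $[-1,1]$ this follows from continuity. For $|u|\ge1$, the difference between $F(u+s)$ and its second-order Taylor polynomial at $u$ is at most $C(1+|s|^3)$. To see this, use $|F'''(v)|=4/|v|$ when $|s|\le|u|/2$, and bound each term separately otherwise. Integrating against $\psi$, which preserves quadratics, proves the claim.

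Now $F(u)=\tau^{-2}F(\tau u)-u^2\ln\tau^2$, so $|F*\psi_\tau-F|\le C\tau^{-2}$ everywhere. Since $F(0)=0$, we may take $\delta=C\tau^{-2}$ in~\eqref{eq:smooth}. This proves (ii).

\emph{Lipschitz properties.} Let $F(u)=f(qu^2)/q$. Then $F(0)=0$ and $|F(u+s)-F(u)|\le2|u||s|+s^2$. So $|F*\psi_\tau(u)-F(u)|\le C(1+u^2)/\tau$, and we may take $\delta=C/\tau$ in~\eqref{eq:smooth}. This proves (iii).

\emph{The sorted distribution.} Let $H$ be as in~\eqref{eq:sorted} and let $H^*(x)=\#\{i:p_i>x\}$. Apply the previous paragraph to $f(x)=\int_0^x\operatorname{sign}(H-H^*)$. It gives $\int_0^\infty|H-H^*|\le C/\tau$. For almost every $x$, the number $\tilde H(x)=\#\{i:\tilde p_i>x\}$ is a point of $\{0,\dots,n\}$ nearest to $H(x)$. Since $H^*(x)$ also lies in this set,
\[
\|\tilde p-p^\downarrow\|_1=\int_0^\infty|\tilde H-H^*|\le2\int_0^\infty|H-H^*|\le C/\tau.
\]

\emph{Running time.} Only sampled elements contribute to $\hat m_{q,\ell}$, so these numbers are computed in time $\tilde O(N)$. In the last step, restrict the measures to the multiples of $h=Y/\lceil N^{1/3}\rceil$. This shrinks $\cK$, so the bounds above persist.

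Rounding the atoms of $\rho^*$ up to this grid changes an $\ell$th moment by at most $3\ell Y^\ell N^{-1/3}$. By Lemma~\ref{lem:valid}(b), the rounded family is still feasible. Rounding leaves the objective for support size unchanged, and changes the other objectives by at most $Ch\ln n$. We widen those intervals by this amount, which is at most $n^{-1/10}$ when $\Gamma\ge C$.

The resulting linear program has $\tilde O(N^{1/3})$ nonnegative variables and polylogarithmically many constraints, and polylogarithmic precision suffices. The ellipsoid method, applied to the dual, solves it in time $\tilde O(N^{1/3})$.
\end{proof}

\begin{remark}
The proof allows any polylogarithmic number of buckets, and a different $f$ in each. Suppose $\Pi$ is a distribution, so that $\TV(\cP,\Pi)=\sum_i(p_i-\Pi(i))_+$. Round $\Pi(i)/q(i)\in[0,2]$ to a multiple of $1/\ln n$, and split each bucket according to the result. The rounding changes the sum by at most $3/\ln n\le3/\Gamma$. After widening by $3/\ln n$, the argument for (iii) gives a valid interval of length $O(\Gamma^{-1})$ for $\TV(\cP,\Pi)$.
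\end{remark}

\subsection{Analysis of the Lower Bound}

In this subsection let $k=k(40)+1$ and $\Gamma_*=1+\sum_{j\le k}\beta_j^{-1/2}$. By Claim~\ref{cl:gamma} and the definition of $k(40)$,
\begin{equation}\label{eq:budget}
\Gamma_*\le42(1+\Gamma)\qquad\text{and}\qquad M_j\le(8X)^j\,n^{-40}\quad\text{for all }j\ge k.
\end{equation}
All three lower bounds come from one signed measure.

\begin{lemma}\label{lem:measure}
There are an absolute constant $C_1$, a number $\eta\in[\frac1{24\Gamma_*},\frac1{8\Gamma_*}]$ and a finitely supported signed measure $\nu$ on $[-\sqrt X,\sqrt X]$ such that:
\begin{enumerate}
\item[(a)] $\int P\,d\nu=0$ for every polynomial $P$ of degree at most $2k$;
\item[(b)] $\int(1+u^2)\,u^{2j}\,d|\nu|\le C_1M_j$ for every $j\ge0$;
\item[(c)] $\nu(\{0\})=1$, and $\nu$ has no other atom in $(-\eta,\eta)$;
\item[(d)] $\int\frac{s^2}{s^2+u^2}\,d\nu(u)\ge e^{-\pi s/\eta}$ for every $s>0$.
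\end{enumerate}
\end{lemma}

\begin{proof}
Let $r=\sqrt{\beta_k}$. For odd $d$, the formula $F_d(r\sin\theta)=\big(\frac{\sin d\theta}{d\sin\theta}\big)^2$ defines an even polynomial of degree $2(d-1)$. It has only real zeros and $F_d(0)=1$, so $F_d\ge1$ on the imaginary axis. On $[-r,r]$ it satisfies
\[
0\le F_d(u)\le\min\{1,\ r^2/(d^2u^2)\}.
\]
Let $d_0$ be the least odd integer that is at least $r\Gamma_*$. For $1\le j\le k$, let $d_j$ be the least odd integer that is at least $r/\sqrt{\beta_j}$. Each of these integers is at most three times its lower bound. Put
\[
R=F_{d_0}^2\prod_{j=1}^kF_{d_j},\qquad D=16d_0,\qquad\eta=\frac{2r}D.
\]
Then $\eta$ lies in the stated range, $\deg R\le10d_0$, and $k\le r\sum_{j\le k}\beta_j^{-1/2}\le d_0$.

For integers $|l|\le D/2$ let $u_l=r\sin(\pi l/D)$. Then $|l|\eta\le|u_l|\le\frac\pi2|l|\eta\le|l|$. The polynomial
\[
\omega(z)=z\prod_{l=1}^{D/2}\Big(1-\frac{z^2}{u_l^2}\Big)\qquad\text{satisfies}\qquad\omega(r\sin\theta)=\frac rD\cos\theta\,\sin D\theta,
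\]
because both sides are polynomials of degree $D+1$ in $\sin\theta$ with the same zeros and the same derivative at $0$. Differentiating gives $|\omega'(u_l)|=1$ for $|l|<D/2$ and $|\omega'(\pm r)|=2$. Define the symmetric signed measure
\[
\nu=\sum_{|l|\le D/2}\frac{R(u_l)}{\omega'(u_l)}\,\delta_{u_l}.
\]
Property (c) is immediate. For (a), the integral $\int P\,d\nu$ is the sum of the residues of $PR/\omega$. This sum is $0$ because $\deg(PR)\le12d_0\le\deg\omega-2$.

For (b), on $[-r,r]$ we have $u^2F_{d_j}(u)\le\beta_j$ for $1\le j\le k$, and $u^2\le\beta_j$ for $j>k$. So $u^{2j}R(u)\le M_jF_{d_0}(u)^2$ for every $j\ge0$. Also $F_{d_0}(u_l)\le64/l^2$ for $l\ne0$. Hence $\sum_l(1+u_l^2)F_{d_0}(u_l)^2$ is at most an absolute constant $C_1$.

For (d), partial fractions give $\int\frac{d\nu(u)}{z-u}=R(z)/\omega(z)$. Taking $z=is$ and using the symmetry of $\nu$,
\[
\int\frac{s^2}{s^2+u^2}\,d\nu=\frac{R(is)}{\prod_{l=1}^{D/2}(1+s^2/u_l^2)}\ge\prod_{l\ge1}\Big(1+\frac{s^2}{l^2\eta^2}\Big)^{-1}=\frac{\pi s/\eta}{\sinh(\pi s/\eta)}\ge e^{-\pi s/\eta}.\qedhere
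\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:measure}, we can write $\nu=\mu(\nu_+-\nu_-)$, where $\nu_\pm$ are probability measures with disjoint supports and $1\le\mu\le C_1$. Fix an absolute constant $\kappa\in(0,1/20]$ with $C_1\kappa^2\le1/2$. Let $\alpha>0$ be a sufficiently small absolute constant.

\emph{Step 1: two priors.} For each property we choose a quadratic $\phi\ge0$. We use it to build random variables $w_+,w_-\ge0$ that have mean $1$ and the same first $k$ moments.

For entropy and for the distance to uniformity, $w_\pm$ equals $\phi(u)$, with $u\sim\nu_\pm$, with probability $\alpha$. Otherwise it equals the constant that makes its mean $1$. By Lemma~\ref{lem:measure}(a), this constant is the same for both signs and the first $k$ moments agree. By Lemma~\ref{lem:measure}(b), the constant lies in $[0.9,1.1]$ for the choices of $\phi$ below, provided $\alpha$ is small.

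For entropy take $\phi(u)=\kappa^2u^2$. We use the identity $v\ln v=\int_0^\infty\big(\frac v{1+t}-1+\frac t{t+v}\big)dt$ and parts (a) and (d) of the lemma:
\begin{equation}\label{eq:gapH}
\E[w_+\ln w_+]-\E[w_-\ln w_-]=\frac{\alpha\kappa^2}\mu\int u^2\ln u^2\,d\nu\ge\frac{\alpha\kappa^2}\mu\int_0^\infty e^{-\pi\sqrt t/\eta}\,dt\ge c\eta^2.
\end{equation}

For the distance to uniformity let $v(u)=(1+\kappa u)^2$ and $\Delta=\kappa\eta\le0.01$. If $\eta\le|u|\le1/\kappa$, then $|v(u)-1|\ge\Delta$. The set $\{|u|>1/\kappa\}$ has $|\nu|$-mass at most $C_1\kappa^2\le1/2$. With part (c) of the lemma, this gives $\int(\Delta-|v-1|)_+\,d\nu\ge\Delta/2$. Since
\[
(\Delta-|v-1|)_+=\tfrac12|v-1+\Delta|+\tfrac12|v-1-\Delta|-|v-1|,
\]
some $a\in\{1-\Delta,1,1+\Delta\}$ satisfies $\big|\int|v-a|\,d\nu\big|\ge\Delta/4$. Taking $\phi=v/a$ gives
\begin{equation}\label{eq:gapU}
\big|\,\E|w_+-1|-\E|w_--1|\,\big|\ge c\eta.
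\end{equation}

For support size take $\phi(u)=1.1(1+\kappa^2u^2)$. Let $\sigma_\pm$ be the law of a variable that equals $\phi(u)$, with $u\sim\nu_\pm$, with probability $\alpha$, and equals $1.1$ otherwise. Let $w_\pm$ have law $\sigma_\pm(dw)/w$ on $[1.1,\infty)$, with the remaining probability at $0$. Again the means are $1$ and the first $k$ moments agree. Part (d) of the lemma, with $s=1/\kappa$, gives
\begin{equation}\label{eq:gapS}
\Pr[w_+>0]-\Pr[w_->0]\ge\frac{\alpha}{1.1\mu}\,e^{-\pi/(\kappa\eta)}\ge e^{-C\Gamma_*}.
\end{equation}

In all three cases $\phi(u)\le\max\{1.5,u^2/2\}$, as one checks separately for $|\kappa u|\le0.2$ and for $|\kappa u|>0.2$. So $w_\pm\le X$. By part (b) of the lemma and $M_j\ge2^j$, there is an absolute constant $C_2$, independent of $\alpha$, such that
\begin{equation}\label{eq:tail}
\E\big[w_\pm^{j+1}\mathbf 1[w_\pm>1.1]\big]\le\alpha\big(1.5^{j+1}+2^{-j-1}C_1M_j\big)\le\alpha C_2(3/4)^jM_j\qquad(j\ge0).
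\end{equation}

\emph{Step 2: the instances satisfy the promise.} Fix a sign and draw $w_1,\dots,w_n$ independently from the corresponding prior. Put $Z=\frac1n\sum_iw_i$ and $p_i=w_i/(nZ)$. Since $\Var[w_i]\le X\le\sqrt n\ln n$, we have $|Z-1|\le n^{-1/5}$ with probability $1-o(1)$.

By~\eqref{eq:tail}, Markov's inequality and a union bound over $j$, with probability at least $1-50\alpha C_2\ge0.99$,
\[
\frac1n\sum_iw_i^{j+1}\le1.1^{j+1}+0.1\cdot0.9^jM_j\qquad\text{for all }j\ge1.
\]
On these two events $Z\ge0.99$. So for $\Pi\equiv1/n$ and every $j\ge1$,
\[
\E[W^j]=Z^{-j-1}\cdot\frac1n\sum_iw_i^{j+1}\le(10/9)^{j+1}+0.1M_j\le M_j\le b_1\cdots b_j.
\]
Thus $\Pi$ is $b$-accurate. In the construction for support size, every nonzero $p_i$ is at least $1.1/(nZ)\ge1/n$.

\emph{Step 3: the property values are separated.} The normalized support size, the entropy and the distance to uniformity are
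\[
\frac1n\sum_i\mathbf 1[w_i>0],\qquad\ln(nZ)-\frac1{nZ}\sum_iw_i\ln w_i,\qquad\frac1{2n}\sum_i\Big|\frac{w_i}Z-1\Big|.
\]
Each of $\mathbf 1[w_i>0]$, $w_i\ln w_i$ and $|w_i-1|$ has variance at most $1+X\ln^2X$. By Chebyshev's inequality and the bound on $Z$, with probability $1-o(1)$ the three quantities are within $n^{-1/6}$ of
\[
\Pr[w_\pm>0],\qquad\ln n-\E[w_\pm\ln w_\pm],\qquad\tfrac12\E|w_\pm-1|.
\]
Claim~\ref{cl:gamma} and~\eqref{eq:budget} give $\Gamma_*=O(\ln n/\ln\ln n)$. So the gaps in~\eqref{eq:gapH}--\eqref{eq:gapS} are at least $n^{-o(1)}$, uniformly in $b$ and $N$, and they dominate these fluctuations.

\emph{Step 4: the samples are indistinguishable.} Let $\lambda=2N/n$. Given the $w_i$, draw independent counts $N_i\sim\Poi(\lambda w_i)$. Expand $e^{-\lambda w}(\lambda w)^t/t!$ in powers of $w$ and sum over $t$. This shows that the $\ell_1$ distance between the laws of one count under the two priors is at most
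\[
\sum_{j>k}\frac{(2\lambda)^j}{j!}\,\big|\E[w_+^j]-\E[w_-^j]\big|.
\]
For small $\alpha$, inequality~\eqref{eq:tail} gives $\E[w_\pm^j]\le1.1^j+\alpha C_2M_{j-1}\le M_j$. By~\eqref{eq:budget} and $16\lambda X=32\ln n$, the sum is at most $n^{-40}e^{32\ln n}=n^{-8}$. Hence the two laws of $(N_1,\dots,N_n)$ are within $n^{-7}$ in total variation.

The total count is $\Poi(2NZ)$, which is at least $N$ with probability $1-o(1)$. Given the $w_i$ and the total, listing the observations in random order yields independent samples from $\cP$. We feed the first $N$ of them to the algorithm. Suppose its error were less than a third of the gap between the two property values. By Steps 2 and 3, its output would then identify the sign with probability at least $0.65$ under each prior. This contradicts the bound on the total variation distance. The theorem follows from~\eqref{eq:gapH}--\eqref{eq:gapS}, because $\Gamma_*\le42(1+\Gamma)$ and $\eta\ge1/(24\Gamma_*)$.
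\end{proof}

\subsection{Bounds when the Profile is Fixed}

\begin{proof}[Proof of Corollary~\ref{cor}]
By Theorems~\ref{thm:upper} and~\ref{thm:lower}, error $\eps$ is attainable with $O(N)$ samples if $\Gamma\ge Cg(\eps)$. It is not attainable with $N$ samples if $1+\Gamma\le cg(\eps)$.

(a) Since the series diverges, every $b_j$ is finite. Take $N=\lceil8n^{1-1/k}\ln n\rceil$, so that $(1-o(1))\,n^{1/k}\le8X\le n^{1/k}$. For large $n$ we have $\beta_j=b_j$ for all $j\le k+1$. The product in~\eqref{eq:gamma} is then at most $n$ with $k$ factors and exceeds $n$ with $k+1$ factors. So $\Gamma=\Gamma_k$, and both statements follow.

(b) We have $\beta_j^{-1/2}\le b_j^{-1/2}+X^{-1/2}$ and $k^*\le\ln n$. Hence $\Gamma\le\Gamma_\infty+\sqrt{N\ln n/n}$. If $g(\eps)\ge C(1+\Gamma_\infty)$, error $\eps$ therefore requires $N\ge c\,g(\eps)^2n/\ln n$. For the matching upper bound, run Algorithm~\ref{alg} with $\Pi\equiv0$. This predictor is $b$-accurate for $b_j=\infty$, and for that profile $\Gamma=\lfloor\log_8n\rfloor/\sqrt X\ge c\sqrt{N\ln n/n}$.
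\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Aliakbarpour et~al.(2024)]{airs}
M.~Aliakbarpour, P.~Indyk, R.~Rubinfeld and S.~Silwal. Optimal algorithms for augmented testing of discrete distributions. \emph{NeurIPS}, 2024.

\bibitem[Bao et~al.(2026)]{bgy}
J.~Bao, M.~Gao and P.~Yao. Optimal quantum junta testing. arXiv:2609.37926, 2026.

\bibitem[Canonne and Rubinfeld(2014)]{cr}
C.~Canonne and R.~Rubinfeld. Testing probability distributions underlying aggregated data. \emph{ICALP}, 2014.

\bibitem[Carleman(1926)]{carleman}
T.~Carleman. \emph{Les fonctions quasi analytiques}. Gauthier-Villars, 1926.

\bibitem[Eden et~al.(2021)]{eden}
T.~Eden, P.~Indyk, S.~Narayanan, R.~Rubinfeld, S.~Silwal and T.~Wagner. Learning-based support estimation in sublinear time. \emph{ICLR}, 2021. arXiv:2106.08396.

\bibitem[Eden et~al.(2023)]{bias}
T.~Eden, J.~B.~T.~Houen, S.~Narayanan, W.~Rosenbaum and J.~T\v{e}tek. Bias reduction for sum estimation. \emph{APPROX/RANDOM}, 2023.

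\bibitem[Efron and Thisted(1976)]{efron}
B.~Efron and R.~Thisted. Estimating the number of unseen species: How many words did Shakespeare know? \emph{Biometrika}, 63, 1976.

\bibitem[Ferreira Pinto Jr. and Harms(2025)]{fh}
R.~Ferreira Pinto Jr. and N.~Harms. Testing support size more efficiently than learning histograms. \emph{STOC}, 2025.

\bibitem[Fisher et~al.(1943)]{fisher}
R.~A.~Fisher, A.~S.~Corbet and C.~B.~Williams. The relation between the number of species and the number of individuals in a random sample of an animal population. \emph{J. Animal Ecology}, 12, 1943.

\bibitem[Good(1953)]{good}
I.~J.~Good. The population frequencies of species and the estimation of population parameters. \emph{Biometrika}, 40, 1953.

\bibitem[Han et~al.(2018)]{hjw}
Y.~Han, J.~Jiao and T.~Weissman. Local moment matching: A unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. \emph{COLT}, 2018.

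\bibitem[Herman and Rothblum(2022)]{hr}
T.~Herman and G.~Rothblum. Verifying the unseen: Interactive proofs for label-invariant distribution properties. \emph{STOC}, 2022.

\bibitem[Jiao et~al.(2015)]{jvhw}
J.~Jiao, K.~Venkat, Y.~Han and T.~Weissman. Minimax estimation of functionals of discrete distributions. \emph{IEEE Trans. Inf. Theory}, 61, 2015.

\bibitem[Jiao et~al.(2018)]{jhw}
J.~Jiao, Y.~Han and T.~Weissman. Minimax estimation of the $L_1$ distance. \emph{IEEE Trans. Inf. Theory}, 64, 2018.

\bibitem[Koehler and Wu(2025)]{kw}
F.~Koehler and B.~Wu. Constructive approximation under Carleman's condition, with applications to smoothed analysis. arXiv preprint, 2025.

\bibitem[Koosis(1988)]{koosis}
P.~Koosis. \emph{The Logarithmic Integral I}. Cambridge University Press, 1988.

\bibitem[Lykouris and Vassilvitskii(2018)]{lv}
T.~Lykouris and S.~Vassilvitskii. Competitive caching with machine learned advice. \emph{ICML}, 2018.

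\bibitem[Onak and Sun(2018)]{onak}
K.~Onak and X.~Sun. Probability-revealing samples. \emph{AISTATS}, 2018.

\bibitem[Raskhodnikova et~al.(2009)]{rrss}
S.~Raskhodnikova, D.~Ron, A.~Shpilka and A.~Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. \emph{SIAM J. Comput.}, 39, 2009.

\bibitem[Valiant and Valiant(2011a)]{vv}
G.~Valiant and P.~Valiant. Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. \emph{STOC}, 2011.

\bibitem[Valiant and Valiant(2011b)]{vvlinear}
G.~Valiant and P.~Valiant. The power of linear estimators. \emph{FOCS}, 2011.

\bibitem[Wang(2026)]{wang}
Q.~Wang. Optimal support size testing. arXiv:2610.18723, 2026.

\bibitem[Wu and Yang(2016)]{wy16}
Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inf. Theory}, 62, 2016.

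\bibitem[Wu and Yang(2019)]{wy19}
Y.~Wu and P.~Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.}, 47, 2019.

\end{thebibliography}

\end{document}
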